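# A Short Proof That Analogies Overtake Bayesian Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilboa, Samuelson and Schmeidler showed that, over a long horizon, a reasoner who combines Bayesian and case-based hypotheses comes to rely almost entirely on the latter. Their theorem assumes that both kinds of hypotheses start with weight bounded away from zero, that the weights of states differ by at most a polynomial factor, and that cases are weighted by a positive, possibly discounted, similarity function. We prove the theorem in full by summing a single inequality. The argument also shows that, under the same assumptions, the number of observations required is only logarithmic in the horizon. An example shows that the coefficient of the logarithm cannot be lowered in general.

## 1 Introduction

A forecaster may look for guidance in complete descriptions of how the world will unfold, or in resemblances between the present and the past. A complete description makes a commitment in every period, and so is easily refuted. A resemblance between two periods commits to very little. A forecaster who learns by discarding refuted hypotheses may therefore find herself left with little but resemblances.

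Gilboa, Samuelson and Schmeidler [3] made this precise in a framework that accommodates both Bayesian reasoning and the case-based prediction of Gilboa and Schmeidler [5]. Their main result (Theorem 1 of [3]) gives conditions under which the Bayesian share of the reasoner's credence vanishes along every history. The framework was developed further in [4], and Gayer and Gilboa [2] studied the related contest between analogies and theories.

The proof in [3] estimates the two sides separately. It bounds the weight of each state and adds up those that survive. It then estimates the normalizing constant of the case-based weights and adds up all the relevant analogies. This second part is done twice, once for perfect memory and once, using geometric series, for decaying memory.

This paper replaces these steps with one comparison. We keep only the analogy between the current period and the preceding one, write down an inequality among four weights, and sum it. There is no division into cases, no series, and no estimate of a normalizing constant. The theorem, the contrast between exponential and polynomial rates, and the idea of comparing a surviving state with all other states are due to [3]. Summing a pointwise inequality over a product set is ordinary double counting.[^1]

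Section 2 illustrates the idea, and Section 3 sets out the model. Section 4 states the theorem and a logarithmic refinement, and Section 5 discusses the argument. The proof of the theorem occupies Section 6.1 and relies on no other result.

[^1]: Our comparison of proofs is with the October 2009 text of [3]. We have not been able to check the full text of its successors, the 2011 working paper and [4]. As we recall them, they replace the similarity formula with polynomial bounds on the case-based weights. They may also single out the most recent case, and we claim no priority for either device.

## 2 Toward a Short Proof: An Example

Consider the weather problem of [3]. On each of $T$ days the sky is cloudy or clear, and it rains or does not. The reasoner spreads half of her credence evenly over the $4^T$ possible weather records. She spreads the other half evenly over the $2T(T-1)$ analogies, each of which names two days, specifies their skies, and says that they agree as to rain.

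After she has seen $t\ge 1$ full days and today's sky, the surviving records have total weight $4^{-t-1}$. One analogy says that today will be like yesterday and gets both skies right. It has not yet been tested, and it still has weight $1/(4T(T-1))$. The ratio of the first weight to the second is $T(T-1)/4^t$. With $T=100$ and $t=10$, this one analogy outweighs all the surviving records together by a factor of more than a hundred.

The general argument is the same calculation, with a correction for unequal weights.

## 3 The Induction Problem

### 3.1 The Environment

We use the model of [3]. The periods are $0,\dots,T-1$, where $T\ge2$. Each brings a characteristic from a finite nonempty set $X$ and an outcome from a finite set $Y$. Neither set depends on $T$. We assume throughout that $|Y|\ge 2$, and write $d=|X||Y|\geq 2$.[^2]

A *state* is an element of $\Omega_T=(X\times Y)^T$, and its period-$t$ coordinate is $(\omega_x(t),\omega_y(t))$. For $t<T$, a *history* $h_t^*$ lists the characteristics and outcomes of periods $0,\dots,t-1$, together with the characteristic of period $t$. We write $[h_t^*]$ for the set of states that agree with this history.

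[^2]: This is implicit in [3]. With a single outcome no hypothesis is ever relevant, and the ratio in the theorem is $0/0$.

### 3.2 Hypotheses and Relevance

A *hypothesis* is a subset of $\Omega_T$. It is *compatible* with a list of observations if it contains a state that agrees with them. It is *relevant* at $h_t^*$ if it is compatible with $h_t^*$ but incompatible with $h_t^*$ followed by some outcome $y\in Y$. The set of relevant hypotheses is denoted by $R(h_t^*)$.

The *Bayesian* hypotheses are the singletons,
$$\mathcal B_T=\{\{\omega\}\mid \omega\in\Omega_T\}.$$
The *case-based* hypotheses, forming the set $\mathcal{CB}_T$, are the events
$$A_{ij,x,z}=\{\omega\in\Omega_T\mid \omega_x(i)=x,\ \omega_x(j)=z,\ \omega_y(i)=\omega_y(j)\},$$
where $0\le i<j<T$ and $x,z\in X$.

### 3.3 Models

A *model* $\phi_T$ gives each hypothesis a nonnegative weight, which does not change as observations arrive. The weight of a collection of hypotheses is the sum of its members' weights. At $h_t^*$, the influence of the Bayesian hypotheses relative to the case-based ones is
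$$r_T(h_t^*)=\frac{\phi_T(\mathcal B_T\cap R(h_t^*))}{\phi_T(\mathcal{CB}_T\cap R(h_t^*))}.$$

## 4 Dynamics of Reasoning Methods

### 4.1 Bayesian vs. Case-Based Reasoning

We consider one model $\phi_T$ for each horizon, subject to the three assumptions of [3]. The first gives both modes of reasoning a foothold.

**Assumption 1** *There is an $\varepsilon>0$ such that, at every horizon, $\phi_T(\mathcal B_T)$ and $\phi_T(\mathcal{CB}_T)$ both exceed $\varepsilon$, and their sum is $1$.*

The second, called open-mindedness in [3], limits how strongly one state can be favored over another.

**Assumption 2** *For some polynomial $P$, the inequality $\phi_T(\{\omega\})\le P(T)\,\phi_T(\{\omega'\})$ holds for all $T$ and all $\omega,\omega'\in\Omega_T$.*

The third ties the weight of an analogy to similarity and elapsed time.

**Assumption 3** *The case-based weights have the form*
$$\phi_T(A_{ij,x,z})=c_T\,\beta^{\,j-i}s(x,z),$$
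*where $c_T>0$, and where $\beta\in(0,1]$ and $s:X\times X\to(0,\infty)$ do not depend on $T$.*

Set
$$\kappa=\frac{\max s}{\min s},\qquad K=\frac{\kappa|X|^2}{\varepsilon}.$$
The second sentence of the following result is Theorem 1 of [3].

**Theorem 1** *Under Assumptions 1–3, every history $h_t^*$ with $1\le t<T$ satisfies*
$$r_T(h_t^*)\le \frac{K\,T^2P(T)}{d^{\,t}}.\tag{1}$$
*Consequently, to any $\alpha,\delta>0$ there corresponds a $T_0$ such that $r_T(h_t^*)<\delta$ for all $T>T_0/\alpha$, all $t\ge\alpha T$, and all histories $h_t^*$.*

Section 6.1 contains the proof. To see why it works, notice that the analogy between today and yesterday has two advantages. It is always relevant, because today's outcome has yet to be seen. It is also, up to the factor $\kappa$, as heavy as any other analogy, because none spans a shorter time. It therefore holds a polynomial share of the case-based credence, while only an exponentially small fraction of the states survive.

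### 4.2 How Soon Do Analogies Take Over?

The bound (1) becomes small long before a fixed fraction of the horizon has elapsed.

**Proposition 1**

*(i) Let Assumptions 1–3 hold with $P$ of degree $k$, and let $C>k+2$. As $T\to\infty$, the ratio $r_T(h_t^*)$ tends to zero uniformly over histories with $t\ge C\log_d T$.*

*(ii) Let $k\ge0$ be an integer and let $k<C<k+2$. There are models satisfying Assumptions 1–3 with $|X|=1$, $|Y|=2$ and $P(T)=T^k$, and histories with $t=\lceil C\log_2T\rceil$, for which $r_T(h_t^*)\to\infty$.*

Thus the coefficient $k+2$ in part (i) cannot be replaced by a smaller one.

## 5 Discussion

### 5.1 The Role of the Similarity Function

Assumption 3 serves only to ensure that
$$\phi_T(A)\le\kappa\,\phi_T(A_{t-1\,t,x,z})\qquad\text{for all }A\in\mathcal{CB}_T,\ 1\le t<T,\ x,z\in X,$$
and that the right side is positive. Given this inequality, positivity also follows from Assumption 1. The proof therefore applies unchanged if $\beta^{j-i}$ is replaced by any positive nonincreasing function of $j-i$. This is why perfect and decaying memory need no separate treatment.

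### 5.2 The Cost of Ignoring Older Cases

For $t\ge\alpha T$, the estimate reached in the appendix of [3] has a factor $T$ where (1) has $T^2$. The exponential term absorbs the difference, so the theorem is unaffected. Proposition 1(ii) shows that, in the worst case, counting the older cases would not improve the coefficient of the logarithmic threshold either.

## 6 Appendix: Proofs

### 6.1 Proof of Theorem 1

Fix a history $h=h_t^*$ with $1\le t<T$, and drop the subscript $T$. Let $x$ and $z$ be the last two characteristics in $h$, and put $L=A_{t-1\,t,x,z}$. This hypothesis is compatible with $h$ followed by $y$ exactly when $y$ repeats the outcome of period $t-1$, so $L\in R(h)$. The relevant Bayesian hypotheses are the singletons $\{\omega\}$ with $\omega\in[h]$.

Since $\beta^{j-i}\le\beta$ for $i<j$, Assumption 3 gives $0<\phi(A)\le\kappa\,\phi(L)$ for every $A\in\mathcal{CB}$. Multiplying by the inequality in Assumption 2, we obtain
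$$\phi(\{\omega\})\,\phi(A)\ \le\ \kappa P(T)\,\phi(\{\omega'\})\,\phi(L).$$
Sum this over all $(\omega,\omega',A)\in[h]\times\Omega\times\mathcal{CB}$:
$$|\Omega|\ \phi(\mathcal B\cap R(h))\ \phi(\mathcal{CB})\ \le\ \kappa P(T)\ \big|[h]\big|\ |\mathcal{CB}|\ \phi(\mathcal B)\ \phi(L).$$
The history fixes $t$ complete periods, so $\big|[h]\big|\le d^{-t}|\Omega|$. Also $|\mathcal{CB}|\le|X|^2T^2$, and Assumption 1 gives $\phi(\mathcal B)/\phi(\mathcal{CB})<1/\varepsilon$. As $L\in\mathcal{CB}\cap R(h)$, it follows that
$$r(h)\ \le\ \frac{\phi(\mathcal B\cap R(h))}{\phi(L)}\ \le\ \frac{K\,T^2P(T)}{d^{\,t}},$$
which is (1).

If $t\ge\alpha T$, then $t\geq1$ and this bound is at most $KT^2P(T)\,d^{-\alpha T}$. Since $d\ge2$, the latter is below $\delta$ for all $T$ beyond some $T_1$. Take $T_0=\alpha T_1$. ■

### 6.2 Proof of Proposition 1

For (i), the right side of (1) is at most $KT^{2-C}P(T)$, which tends to zero.

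For (ii), let $X$ be a singleton and $Y=\{0,1\}$. Take $\beta=1$, $s\equiv1$ and $c_T=1/(T(T-1))$, so that $\phi_T(\mathcal{CB}_T)=1/2$. Put $t=\lceil C\log_2T\rceil$, so that $T^{-C}/2<2^{-t}\le T^{-C}$. For the finitely many $T$ with $t\ge T$, give each state weight $2^{-T-1}$.

For every other $T$, let $h_t^*$ be the history of $t$ zero outcomes. Give the states in $[h_t^*]$ a score of $T^k$, and all other states a score of $1$. Because $C>k$, the total score $Z$ satisfies
$$Z\le 2^T(1+T^k2^{-t})\le2^{T+1}.$$
Let each state's weight be its score divided by $2Z$. Assumptions 1–3 then hold with $\varepsilon=1/3$ and $P(T)=T^k$, and
$$\phi_T(\mathcal B_T\cap R(h_t^*))=\frac{T^k\,2^{T-t}}{2Z}\ \ge\ \frac{T^{k-C}}{8}.$$

An analogy between periods $i<j$ is relevant at $h_t^*$ only if $j=t$. If $j<t$ it has already been settled, and if $j>t$ it is compatible with either current outcome. The relevant analogies therefore have total weight $tc_T$, and
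$$r_T(h_t^*)\ \ge\ \frac{T^{k+1-C}(T-1)}{8t}.$$
This tends to infinity, because $C<k+2$ and $t=O(\log T)$. ■
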